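# A Sharp Threshold for Joint Ergodicity in Skip-Chain Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

For Linear-Chain Conditional Random Fields with bounded features, Sinn and Poupart (2011) showed that ergodic observations yield an ergodic joint sequence of observations and labels. We determine how far this extends to skip-chain models in which each word is also linked to its next occurrence. Let $R_k$ be the total probability of the words outside the $k$ most frequent ones. If $\liminf_k R_k^{1/k}=0$, then the infinite model exists and is jointly ergodic for all ergodic observations, finite label sets, bounded features and finite weights. For every other word distribution, including Zipf's law on an infinite vocabulary, joint ergodicity fails in an example with independent words, two labels and one indicator feature of sufficiently large weight. For geometric word frequencies we locate the critical weight up to a constant factor as the geometric ratio tends to zero. Maximum Likelihood Estimates remain strongly consistent on both sides of the threshold, provided the parameter space is compact and convex and the Hessian is uniformly negative definite.

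## 1 INTRODUCTION

Conditional Random Fields (CRFs) model a sequence of labels given a sequence of observations (Lafferty et al., 2001). In a Linear-Chain CRF (L-CRF), only adjacent labels interact. Skip-chain CRFs (Sutton and McCallum, 2004) add edges between repeated words, so that different mentions of a name tend to receive the same label. The graph then depends on the observations.

Sinn and Poupart (2011) developed an asymptotic theory for L-CRFs with bounded features. They showed that the finite models converge to a model for infinite sequences, that ergodicity passes from the observations to the joint sequence, and that state features can be absorbed into edge features without changing the limit. Sinn and Chen (2012, 2013) added unbounded features and central limit theorems, still for linear chains. For relational models of bounded degree, Xiang and Neville (2011) obtained asymptotic results by assuming weak dependence between distant labels.

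In this paper we ask when such an assumption is unnecessary for skip chains. We link only *successive* occurrences of a word, so every vertex has degree at most four. The answer depends on the out-of-vocabulary rate $R_k$ of the $k$ most frequent words, through

$$\rho_*=\liminf_{k\to\infty}R_k^{1/k}.$$

If $\rho_*=0$, existence of the limit and joint ergodicity hold under the same assumptions as for L-CRFs: finitely many labels, bounded features, finite weights and ergodic observations. If $\rho_*>0$, joint ergodicity fails for independent words in the simplest model that rewards equal labels, once the weight is large. Thus frequencies proportional to $1/w!$ are safe, whereas frequencies proportional to $2^{-w}$ or to $w^{-s}$, $s>1$, are not.

The closest phenomena in statistical mechanics are the phase transitions of one-dimensional systems with long-range interactions (Dyson, 1969; Fröhlich and Spencer, 1982; Newman and Schulman, 1986). Our threshold is the one suggested by the energy-entropy heuristic of Thouless (1969), with geometric frequencies in the role of inverse-square interactions. Those results concern deterministic couplings or independent edges. Here the edges are dependent, and the word frequencies need not be regular. Percolation can also be deduced from isoperimetric inequalities (see Hartarsky et al., 2026), but our random graph contains arbitrarily large sets with only four boundary edges, namely long runs of one word.

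Sec. 2 defines the model. Sec. 3 proves the positive result, using a bound on percolation clusters in graphs of small cutwidth. Sec. 4 gives the counterexample and the resulting dichotomy. Sec. 5 considers Maximum Likelihood Estimates (MLEs), and Sec. 6 concludes.

## 2 PRELIMINARIES

Let $\mathbb N=\{1,2,\dots\}$. The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ form a stationary sequence, and the labels $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ take values in a finite set $\mathcal Y$. Write $\tau$ for the shift. A fixed measurable function of $X_t$ gives the *word* $W_t\in\mathbb N$. We number the words so that $p_w=P(W_0=w)$ is non-increasing, and put

$$p(A)=\sum_{w\in A}p_w,\qquad R_k=\sum_{w>k}p_w .$$

For a finite interval $I\subset\mathbb Z$, let $D(I)$ be the number of distinct words in $I$, and let $D_n=D(\{1,\dots,n\})$. Since $D_n\le k+\#\{1\le t\le n:W_t>k\}$ for every $k$, we have $ED_n/n\to0$. If $\boldsymbol X$ is ergodic, then also $D_n/n\to0$ almost surely.

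The multigraph $G$ has vertex set $\mathbb Z$ and two kinds of edges. The *chain edges* are the pairs $(t-1,t)$. The *skip edges* are the pairs $(s,t)$ for which $t$ is the first position after $s$ with $W_t=W_s$. By Poincaré recurrence, almost surely every position has one skip edge to the left and one to the right. We consider only such observation sequences.

The feature functions take values in $\mathbb R^d$. A position $t$ carries $\boldsymbol f^{\rm state}(x_t,y_t)$, a chain edge carries $\boldsymbol f^{\rm trans}(x_t,y_{t-1},y_t)$, and a skip edge carries $\boldsymbol f^{\rm skip}(x_s,x_t,y_s,y_t)$. Let $\boldsymbol f_I(\boldsymbol x,\boldsymbol y_I)$ be the sum of these terms over the positions and edges inside $I$. The *skip-chain CRF* with weights $\boldsymbol\lambda$ is

$$P^I_{\boldsymbol\lambda}(\boldsymbol Y_I=\boldsymbol y_I\mid \boldsymbol X=\boldsymbol x)=\frac{\exp(\boldsymbol\lambda^T\boldsymbol f_I(\boldsymbol x,\boldsymbol y_I))}{Z^I_{\boldsymbol\lambda}(\boldsymbol x)}.$$

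For $\boldsymbol f^{\rm skip}=0$ this is an L-CRF. The *potential* $m_e$ of an edge $e$ is the exponential of its weighted feature vector, viewed as a function of the two labels.

By *percolation* on a multigraph we mean that each edge is independently closed with a given probability, and open otherwise. A *cluster* is a connected component of the open subgraph.

## 3 SKIP-CHAIN CRFs FOR INFINITE SEQUENCES

We use the first two assumptions of Sinn and Poupart (2011):

**(A1)** All feature functions are bounded, and the weights are finite.

**(A2)** $\boldsymbol X$ is stationary and ergodic.

By (A1), there is an $\eta\in(0,1]$ such that $\min m_e\ge\eta\max m_e$ for all edges and all observations. Here the minimum and maximum are taken over the labels.

### 3.1 Influence of the Boundary

When the vocabulary is infinite, infinitely many edges pass over every position, so there are no transfer matrices of fixed size. We use the following lemma instead.

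Consider a loopless multigraph on $\{0,\dots,n+1\}$, $n\ge0$, and call $0$ and $n+1$ its *terminals*. It has *width at most $D$* if, for each $r$, at most $D$ edges $(s,t)$ satisfy $s\le r<t$.

**Lemma 1.** *Consider percolation with closing probability $\varepsilon\in(0,1]$ on a multigraph of width at most $D$. Let $N$ be the number of non-terminal vertices joined to a terminal by an open path. Then $1+EN\le(4/\varepsilon)^D$.*

*Proof.* We use induction on $D$. For $D=0$ there are no edges. Let $D\ge1$, and consider first the cluster of $0$.

Let $\mathcal F_r$ be generated by the states of the edges inside $\{0,\dots,r\}$, and let $K_r$ be the cluster of $0$ in that subgraph. Let $\Phi_r$ be the set of all edges, open or closed, from $K_r$ to vertices greater than $r$. Put $r_0=0$. As long as $\Phi_{r_i}\neq\emptyset$, let $r_{i+1}$ be the smallest right endpoint of an edge in $\Phi_{r_i}$, and call $|\Phi_{r_i}|\in\{1,\dots,D\}$ the *type* of step $i$. Both $r_{i+1}$ and the type are $\mathcal F_{r_i}$-measurable. When $\Phi_{r_i}=\emptyset$, the whole cluster of $0$ lies in $\{0,\dots,r_i\}$. Hence the intervals $(r_i,r_{i+1}]$ cover this cluster, apart from $0$.

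Suppose step $i$ has type $j$. Keep only the edges with an endpoint strictly between $r_i$ and $r_{i+1}$. Merge the vertices $\le r_i$ into one terminal and the vertices $\ge r_{i+1}$ into another. The $j$ edges of $\Phi_{r_i}$ pass over the whole interval and have been removed, so the new multigraph has width at most $D-j$. Given $\mathcal F_{r_i}$, its edges are still independently closed with probability $\varepsilon$. Any of its non-terminal vertices that lies in the cluster of $0$ is joined to one of its terminals. By induction, the conditional expected number of vertices of that cluster in $(r_i,r_{i+1}]$ is at most $(4/\varepsilon)^{D-j}$.

Given $\mathcal F_{r_i}$, all edges of $\Phi_{r_i}$ are closed with probability $\varepsilon^j$. In that case $K_r$ never grows again, and all later steps have type less than $j$. For fixed $j$, these events are therefore disjoint for different $i$. It follows that the expected number of steps of type $j$ is at most $\varepsilon^{-j}$.

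The same argument applies to the other terminal, and so

$$1+EN\le1+2\sum_{j=1}^D\varepsilon^{-j}(4/\varepsilon)^{D-j}\le1+\tfrac23(4/\varepsilon)^D\le(4/\varepsilon)^D.\qquad\square$$

For an interval $I$, let $G_I$ consist of the edges of $G$ with an endpoint in $I$, with the vertices to the left and to the right of $I$ merged into two terminals. The chain edges form an increasing path between the terminals, and so do the skip edges of each word in $I$. Hence $G_I$ has width $D(I)+1$. We call its $2D(I)+2$ edges at the terminals *stubs*.

A *boundary version* of $P^I_{\boldsymbol\lambda}$ is obtained by multiplying in, for each stub $e$, a positive function $m_e$ of the label at its endpoint in $I$, and renormalizing. We require $\min m_e\ge\eta\max m_e$. The model $P^I_{\boldsymbol\lambda}$ is itself a boundary version. Moreover, if $I\subset J$, conditioning a boundary version on $J$ on the labels in $J\setminus I$ gives a boundary version on $I$.

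Let $\pi_I(t)$ be the probability, given $\boldsymbol X$, that $t$ is joined to a terminal of $G_I$ in percolation with closing probability $\eta^2$. Lemma 1 gives

$$\sum_{t\in I}\pi_I(t)\le(4/\eta^2)^{D(I)+1}.\tag{1}$$

The next proof combines the edge variables of Edwards and Sokal (1988) with the two-copy exchange argument of van den Berg (1993).

**Lemma 2.** *Suppose that (A1) holds and $S\subset I$. The laws of $\boldsymbol Y_S$ under any two boundary versions on $I$ have total variation distance at most $\sum_{t\in S}\pi_I(t)$.*

*Proof.* Draw $\boldsymbol Y_I$ and $\boldsymbol Y'_I$ independently from the two versions. For an edge $e$ of $G_I$, let $M_e$ be the product of its potentials in the two copies, and put $c_e=\min M_e$. Given the labels, close each edge independently with probability $c_e/M_e\ge\eta^2$. In the joint distribution of labels and edges, a closed edge contributes the constant factor $c_e$, and an open edge contributes $M_e-c_e$.

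Suppose no cluster meeting $S$ contains a terminal. Exchanging the two labelings on these clusters leaves the joint probability unchanged, because the two versions differ only on stubs. Hence $\boldsymbol Y_S$ and $\boldsymbol Y'_S$ have the same distribution on this event. Its complement has probability at most $\sum_{t\in S}\pi_I(t)$. $\square$

### 3.2 Existence and Joint Ergodicity

**Theorem 1.** *Suppose that (A1) and (A2) hold and that $\rho_*<\eta^2/4$. Then, for almost every $\boldsymbol x$, the finite-dimensional distributions of $P^I_{\boldsymbol\lambda}(\cdot\mid\boldsymbol x)$ converge as $I\uparrow\mathbb Z$. All boundary versions have the same limit. Under this limit, $(\boldsymbol X,\boldsymbol Y)$ is stationary and ergodic.*

*Proof.* As $I\uparrow\mathbb Z$, the number $\pi_I(t)$ decreases to the conditional probability $\pi(t)$ that the cluster of $t$ in $G$ is infinite. Stationarity and (1) give, for all $n$ and $k$,

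$$E\pi(0)\le P(D_n>k)+\frac{(4/\eta^2)^{k+1}}n\le nR_k+\frac{(4/\eta^2)^{k+1}}n .$$

Choose $r$ with $\rho_*<r<\eta^2/4$ and put $n=\lceil r^{-k}\rceil$. Both terms tend to zero along a subsequence on which $R_k^{1/k}\to\rho_*$. Thus, almost surely, $\pi(t)=0$ for all $t$.

Fix a finite set $S$. Under boundary versions on any two intervals containing $I$, the laws of $\boldsymbol Y_I$ are mixtures of boundary versions on $I$. By Lemma 2, the two laws of $\boldsymbol Y_S$ differ by at most $\sum_{t\in S}\pi_I(t)$, which tends to zero. This proves convergence to a common limit. The limits are consistent and commute with the shift, so they define a stationary sequence $(\boldsymbol X,\boldsymbol Y)$.

For ergodicity we follow the usual argument for mixing channels (Adler, 1961). Let $g,h$ be $[0,1]$-valued functions of finitely many labels, with $g$ depending on $\boldsymbol Y_S$. For fixed $I\supset S$ and large $t$, the variable $h(\tau^t\boldsymbol Y)$ depends only on labels outside $I$. Conditioning on these labels in the finite models and passing to the limit gives

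$$\big|\operatorname{Cov}\big(g(\boldsymbol Y),h(\tau^t\boldsymbol Y)\mid\boldsymbol X\big)\big|\le\sum_{s\in S}\pi_I(s).$$

Hence this covariance tends to zero almost surely as $t\to\infty$. Write $\bar g(\boldsymbol X)=E[g(\boldsymbol Y)\mid\boldsymbol X]$, and similarly $\bar h$. For bounded measurable $u,v$,

$$E\big[u(\boldsymbol X)g(\boldsymbol Y)\,v(\tau^t\boldsymbol X)h(\tau^t\boldsymbol Y)\big]=E\big[(u\bar g)(\boldsymbol X)\,(v\bar h)(\tau^t\boldsymbol X)\big]+o(1).$$

By (A2), the Cesàro means converge to $E[u\bar g]\,E[v\bar h]$. The products $u(\boldsymbol X)g(\boldsymbol Y)$ span a dense subspace of $L^2$, so the joint sequence is ergodic. $\square$

## 4 FAILURE OF JOINT ERGODICITY

The *agreement model* has labels $\pm1$, no state features, and the single feature $\mathbf 1\{y_s=y_t\}$ with weight $\beta\ge0$ on every edge. It is an Ising model and satisfies (A1) with $\eta=e^{-\beta}$. We use two standard facts about it, valid on any finite multigraph.

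**(F1)** The expectations $E\prod_{t\in S}Y_t$ do not decrease when vertices and edges are added. This follows from the Griffiths inequalities (Friedli and Velenik, 2017, Ch. 3).

**(F2)** $E[Y_sY_t]$ is at least the probability that $s$ and $t$ are joined in percolation with closing probability $2/(e^\beta+1)$. This follows from the random-cluster representation and its comparison inequality (Grimmett, 2006, Chs. 1 and 3).

By (F1), the finite agreement models converge as $I\uparrow\mathbb Z$, and the resulting sequence $(\boldsymbol X,\boldsymbol Y)$ is stationary. In this section we assume:

**(B)** The observations $X_t=W_t$ are independent and identically distributed, and there is a $\rho\in(0,1/2]$ with $R_k\ge\rho^k$ for all $k\ge0$.

Such a $\rho$ exists exactly when $\rho_*>0$. Under (B), all $p_w$ are positive.

**Theorem 2.** *Suppose that (B) holds and $\beta\ge66\log(1/\rho)$. In the infinite agreement model, $n^{-1}\sum_{t=1}^nY_t$ converges almost surely to a random variable $M$ with*

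$$EM=0,\qquad EM^2\ge1/256 .$$

*In particular, $(\boldsymbol X,\boldsymbol Y)$ is not ergodic.*

The main task is to find an infinite cluster. In Secs. 4.1–4.3 we consider percolation on $G$ with a closing probability in $(0,\rho^{65}]$. Probabilities refer to both the words and the edges.

### 4.1 The Set of Active Words

Call a position *faulty* if at least one of its two edges to the right is closed. The faults are independent of each other and of the words, and have a common probability $\varepsilon\in(0,\rho^{64}]$.

A position $t\ge1$ is *reached* if there is a path $s_0<\dots<s_m=t$ in $G$, with $m\ge0$, such that $s_0$ is the first occurrence of its word among the positive positions and none of $s_0,\dots,s_{m-1}$ is faulty. Such a path is open. Let $1=t_1<t_2<\dots$ be the reached positions. Let $V_i$ be the word and $F_i$ the fault indicator at $t_i$. Put $t_0=0$, $F_0=0$, $A_0=\mathbb N$, and

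$$A_i=\begin{cases}A_{i-1}\cup\{V_i\}&\text{if }F_i=0,\\ A_{i-1}\setminus\{V_i\}&\text{if }F_i=1.\end{cases}$$

We refer to $i$ as a *step* and to $A_i$ as the set of *active* words. It consists of the words that have not occurred in $\{1,\dots,t_i\}$, and those whose latest occurrence there is reached and not faulty. Indeed, an unreached position carries an inactive word and leaves it inactive. Since $A_i$ is cofinite, $p(A_i)>0$.

Given the first $i-1$ steps, step $i$ has the following law.

- If $F_{i-1}=0$, then $t_i=t_{i-1}+1$ and $V_i$ has law $p$.
- If $F_{i-1}=1$, then $t_i$ is the next position carrying a word of $A_{i-1}$. Thus $V_i$ has law $p(\cdot\mid A_{i-1})$, and $t_i-t_{i-1}$ has mean $1/p(A_{i-1})$.

In both cases $F_i$ is independent of $V_i$ and of the earlier steps. To show that a positive fraction of the positions is reached, we will bound $E[1/p(A_i)]$. We work with the truncated reciprocals

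$$\psi_u(A)=\frac{u}{u+p(A)}\quad(u>0),\qquad\psi_0=0,$$

and the constants

$$\gamma=\frac{\rho^2}5,\qquad\delta=\frac\gamma3,\qquad a=48\log\frac1\rho,\qquad\theta=\frac1{64a}.$$

### 4.2 A Reversible Comparison Process

Let $\nu$ be the law of a random subset of $\mathbb N$ from which each word is independently absent with probability $\gamma$. For $\varphi\in L^2(\nu)$, define

$$\mathcal E(\varphi)=\int\sum_{w\notin A}p_w\big(\varphi(A\cup\{w\})-\varphi(A)\big)^2\,\nu(dA).$$

The next lemma is where the lower bound on $R_k$ enters. Its proof is a path argument of the kind used by Diaconis and Stroock (1991). Dirichlet forms were applied to survival problems for reversible particle systems by Griffeath and Liggett (1982).

**Lemma 3.** *Suppose that (B) holds. For all $u\ge0$ and $\varphi\in L^2(\nu)$,*

$$\int\psi_u\varphi^2\,d\nu\le16\,\mathcal E(\varphi)+4u\|\varphi\|^2 .$$

*Proof.* We first show that, for every $y>0$,

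$$\int_{\{p(A)\le y\}}\varphi^2\,d\nu\le16\,\mathcal E(\varphi)+\min(4y^2,1)\|\varphi\|^2.\tag{2}$$

This is trivial for $y>1/2$. Otherwise let $k\ge1$ be the smallest integer with $\rho^k<2y$. Starting from a set $A^0=A$ with $p(A)\le y$, draw $w_{i+1}$ from $p(\cdot\mid\mathbb N\setminus A^i)$ and put $A^{i+1}=A^i\cup\{w_{i+1}\}$. For $i<k$ we have $1-\sum_{l\le i}p_{w_l}\ge R_i\ge\rho^i\ge2y$, and hence

$$1-p(A^i)\ge\frac12\Big(1-\sum_{l\le i}p_{w_l}\Big)\ge\frac{\rho^i}2.\tag{3}$$

Thus, for $i\le k$, the probability of any tuple $(w_1,\dots,w_i)$ is at most $2^i$ times its probability under successive sampling from $p$ without replacement. The latter probabilities do not depend on $A$ and sum to one. Moreover, for a fixed set $T$ of $i$ words and any $g\ge0$,

$$\int_{\{A\cap T=\emptyset\}}g(A\cup T)\,\nu(dA)\le\Big(\frac\gamma{1-\gamma}\Big)^i\int g\,d\nu .$$

With $\kappa=2\gamma/(1-\gamma)\le\rho^2/2$, we obtain

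$$\int_{\{p(A)\le y\}}E[g(A^i)]\,\nu(dA)\le\kappa^i\int g\,d\nu\qquad(0\le i\le k).\tag{4}$$

By the Cauchy–Schwarz inequality,

$$\varphi(A)^2\le2\varphi(A^k)^2+4\sum_{i=0}^{k-1}2^i\big(\varphi(A^{i+1})-\varphi(A^i)\big)^2 .$$

By (3), the conditional probability of $w_{i+1}=w$ is at most $2\rho^{-i}p_w$. Taking expectations and using (4), we bound the left side of (2) by

$$2\kappa^k\|\varphi\|^2+8\sum_{i\ge0}(2\kappa/\rho)^i\,\mathcal E(\varphi).$$

Since $2\kappa^k\le\rho^{2k}\le4y^2$ and $2\kappa/\rho\le1/2$, this proves (2).

For $u>0$ we have $\psi_u(A)=\int_{p(A)}^\infty u(u+y)^{-2}\,dy$. Integrate (2) against the probability density $u(u+y)^{-2}$ on $(0,\infty)$, and use $\int_0^\infty uy^{-2}\min(4y^2,1)\,dy=4u$. $\square$

Let $(\hat A(s))_{s\ge0}$ be the stationary process with marginal $\nu$ in which each word $w$ is independently refreshed at rate $p_w/(2a)$. A refresh makes the word absent with probability $\gamma$ and present otherwise. The generator $\mathcal Q$ is bounded and self-adjoint on $L^2(\nu)$, and

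$$-\langle\varphi,\mathcal Q\varphi\rangle=\frac{1-\gamma}{2a}\,\mathcal E(\varphi)\ge16\theta\,\mathcal E(\varphi).$$

By Lemma 3, the spectrum of $\mathcal Q+\theta\psi_u$ is bounded above by $4\theta u$. The Feynman–Kac formula therefore gives, for all $u_1,\dots,u_n\ge0$,

$$E\exp\Big(\theta\sum_{i=1}^n\int_{i-1}^i\psi_{u_i}(\hat A(s))\,ds\Big)=\Big\langle1,\prod_{i=1}^ne^{\mathcal Q+\theta\psi_{u_i}}1\Big\rangle\le\exp\Big(4\theta\sum_{i=1}^nu_i\Big).\tag{5}$$

### 4.3 Existence of an Infinite Cluster

We now transfer (5) to the active words. The difficulty is that words are removed faster when $p(A_i)$ is small, which can make $p(A_i)$ smaller still. We control this feedback by proving two estimates in alternation.

**Lemma 4.** *Suppose that (B) holds. For all $n\ge0$ and $u_0,\dots,u_n\ge0$,*

$$E\prod_{i=0}^n\big(1+\theta\psi_{u_i}(A_i)\big)\le\exp\Big(4\theta\sum_{i=0}^nu_i\Big).\tag{6}$$

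*In particular, $E[1/p(A_i)]\le4$ for every $i$.*

*Proof.* Put $b_w=\lceil a/p_w\rceil$, so that $a\le p_wb_w\le2a$. For $m\ge1$, the *cell* $(w,m)$ consists of the steps $(m-1)b_w<i\le mb_w$. It is *$n$-bad* if it contains a step $i\le n$ with $w\notin A_i$. Consider the statement

$$P(\text{all cells of }\mathcal C\text{ are $n$-bad})\le\delta^{|\mathcal C|}\quad\text{for every finite set }\mathcal C\text{ of cells}.\tag{7}$$

It is trivial for $n=0$. We show that (7) for $n$ implies (6) for $n$, and that (6) for $n$ implies (7) for $n+1$.

*From (7) to (6).* The factor with $i=0$ is at most $e^{\theta u_0}$, and factors with $u_i=0$ equal one. For each remaining index $i$, let $B_i$ be the set of words seen in independent Poisson streams of rates $p_w$ during an exponential time of rate $u_i$. Take these sets independent of each other and of both processes. They are finite, and $P(B_i\cap A=\emptyset)=\psi_{u_i}(A)$ for every $A$.

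Fix a set $S$ of these indices. Let $\mathcal C$ consist of the cells $(w,m)$ that contain a step $i\in S$ with $w\in B_i$. Conditioning on the sets $B_i$ and applying (7),

$$E\prod_{i\in S}\psi_{u_i}(A_i)=P(B_i\cap A_i=\emptyset\text{ for all }i\in S)\le E\,\delta^{|\mathcal C|}.$$

In the process $\hat A$, a word is absent at a given time with probability at least $\gamma$, also conditionally on its absence during earlier intervals. It is not refreshed during $[(m-1)b_w,mb_w]$ with probability $e^{-p_wb_w/(2a)}\ge1/3$. Different words are independent. So, given $\mathcal C$, with probability at least $\delta^{|\mathcal C|}$ the word $w$ is absent throughout this interval for every $(w,m)\in\mathcal C$. Consequently, for all $s_i\in[i-1,i]$,

$$E\prod_{i\in S}\psi_{u_i}(A_i)\le E\prod_{i\in S}\psi_{u_i}(\hat A(s_i)).$$

Integrate over the $s_i$, multiply by $\theta^{|S|}$ and sum over $S$. Then $1+x\le e^x$ and (5) give (6).

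*From (6) for $n$ to (7) for $n+1$.* Call a cell $(w,m)$ *unvisited* if none of its steps has $V_i=w$. Call it *struck* if it contains a step $i\le n+1$ with $V_i=w$ and $F_i=1$.

Fix a set $\mathcal D$ of $N$ cells. Let $U_i$ be the set of words $w$ for which step $i$ belongs to a cell $(w,m)\in\mathcal D$, and put $g_i=p(U_i)$. Then

$$aN\le\sum_{i\ge1}g_i\le2aN .$$

Since $F_{i-1}$ is independent of $V_1,\dots,V_{i-1}$, we have $P(V_i\in U_i\mid V_1,\dots,V_{i-1})\ge(1-\varepsilon)g_i\ge g_i/2$. Hence

$$P(\text{all cells of }\mathcal D\text{ are unvisited})\le e^{-aN/2}=\rho^{24N}.\tag{8}$$

Next, let $K$ count the steps $i\le n+1$ with $V_i\in U_i$ and $F_i=1$. Given the earlier steps, step $i$ is counted with probability at most

$$\varepsilon\min\{1,g_i/p(A_{i-1})\}\le2\varepsilon\,\psi_{g_i}(A_{i-1}).$$

Put $z=\theta/(2\varepsilon)$ and $\Pi=\prod_{i=1}^{n+1}(1+\theta\psi_{g_i}(A_{i-1}))$. Successive conditioning gives $E[z^K/\Pi]\le1$. The product $\Pi$ involves only $A_0,\dots,A_n$, so (6) gives $E\Pi\le e^{8\theta aN}=e^{N/8}$. By Cauchy–Schwarz, $Ez^{K/2}\le e^{N/16}\le2^N$. Since $6144\le\rho^{-13}$ and $\log(1/\rho)\le1/\rho$,

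$$z\ge\frac{\rho^{-64}}{6144\log(1/\rho)}\ge\rho^{-50}\ge4\rho^{-48}.$$

Distinct cells are struck by distinct steps. Markov's inequality now yields

$$P(\text{all cells of }\mathcal D\text{ are struck})\le P(K\ge N)\le(2z^{-1/2})^N\le\rho^{24N}.\tag{9}$$

Suppose $(w,m)$ contains a step $i\le n+1$ with $w\notin A_i$. Since $A_0=\mathbb N$, there is a last step $j\le i$ with $V_j=w$, and it has $F_j=1$. So one of three cases holds: $(w,m)$ is struck, $(w,m-1)$ is struck, or $(w,m-1)$ is unvisited.

There are at most $3^{|\mathcal C|}$ ways to assign these cases to the cells of $\mathcal C$. In each assignment, one case is used at least $|\mathcal C|/3$ times, and it specifies that many distinct cells. By (8) and (9), the probability that all cells of $\mathcal C$ are $(n+1)$-bad is at most $(3\rho^8)^{|\mathcal C|}$. As $3\rho^8\le\rho^2/15=\delta$, the induction is complete.

Finally, (6) with a single non-zero $u_i=u$ gives $E[1/(u+p(A_i))]\le(e^{4\theta u}-1)/(\theta u)$. Let $u\downarrow0$. $\square$

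**Lemma 5.** *Suppose that (B) holds. Every position $t\ge1$ is reached with probability at least $1/16$. Almost surely there is exactly one infinite cluster, and it contains any given position with probability at least $1/16$.*

*Proof.* Lemma 4 gives $Et_n\le4n$, so $P(t_n\le8n)\ge1/2$. The expected number of reached positions in $\{1,\dots,8n\}$ is therefore at least $n/2$.

A reached position $t\ge2$ remains reached if the text is started at position 2. Indeed, a path starting at 1 continues either to 2 or to the next occurrence of $W_1$, and both are first occurrences in the shortened text. By stationarity, $P(t\text{ is reached})$ is non-increasing in $t$. The first claim follows.

Every reached position in $\{1,\dots,8n\}$ lies in the cluster of one of $D_{8n}$ first occurrences. So at most $LD_{8n}$ of them lie in clusters of size at most $L$. Writing $C_0$ for the cluster of $0$, we get

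$$8n\,P(|C_0|>L)\ge n/2-L\,ED_{8n}.$$

Letting $n\to\infty$ and then $L\to\infty$ shows that $P(|C_0|=\infty)\ge1/16$.

Uniqueness follows by the argument of Burton and Keane (1989). The words, together with the states of the two edges to the right of each position, form an i.i.d. sequence. So the number of infinite clusters is almost surely constant. Opening all chain edges in a fixed interval maps events of positive probability to events of positive probability. This excludes every finite constant greater than one.

Suppose the constant is infinite. Then, for some $L$, the following has positive probability: all chain edges in $\{1,\dots,L\}$ are open, and deleting this interval splits its cluster into at least three infinite parts. Divide $\{1,\dots,nL\}$ into $n$ blocks of length $L$, and contract each block with this property to a vertex. Give each open edge leaving $\{1,\dots,nL\}$ its own outer endpoint. Take a spanning forest of the resulting finite open graph, and repeatedly remove leaves that are not outer endpoints. Each contracted block keeps degree at least three. So there are no more such blocks than leaves, hence at most $2D_{nL}+2$. Their expected number is proportional to $n$, which contradicts $ED_{nL}=o(n)$. $\square$

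### 4.4 The Threshold

*Proof of Theorem 2.* We have $2/(e^\beta+1)\le2\rho^{66}\le\rho^{65}$, so Lemma 5 applies to the percolation in (F2). Let $C_\infty$ be its infinite cluster. Applying (F2) on $I$, letting $I\uparrow\mathbb Z$ and averaging over $\boldsymbol X$ gives $E[Y_sY_t]\ge P(s,t\in C_\infty)$. Therefore

$$E\Big(\frac1n\sum_{t=1}^nY_t\Big)^2\ge E\Big(\frac1n\sum_{t=1}^n\mathbf 1\{t\in C_\infty\}\Big)^2\ge\frac1{256}.$$

The limit $M$ exists by Birkhoff's theorem, and $EM^2\ge1/256$ by bounded convergence. The model is invariant under flipping all labels, so $EM=0$. Thus $M$ is a non-constant shift-invariant variable. $\square$

Theorems 1 and 2 together give the dichotomy.

**Theorem 3.** *For any word distribution $p$, the following are equivalent.*

*(i) $\liminf_kR_k^{1/k}=0$.*

*(ii) For every skip-chain CRF satisfying (A1) and (A2) with word distribution $p$, the infinite model exists and $(\boldsymbol X,\boldsymbol Y)$ is ergodic.*

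*(iii) For independent words with law $p$, the infinite agreement model is jointly ergodic for every $\beta\ge0$.*

*Proof.* Theorem 1 shows that (i) implies (ii), and (iii) is a special case of (ii). If (i) fails, independent words satisfy (B), and Theorem 2 contradicts (iii). $\square$

The bounds also match in order of magnitude. If $R_k=\rho^k$ with $\rho<1/4$ and the words are independent, the agreement model is jointly ergodic for $\beta<\frac12\log\frac1{4\rho}$ and is not for $\beta\ge66\log\frac1\rho$. So the power of $\eta$ in Theorem 1 cannot be replaced by a function that tends to zero more slowly than every power.

In the same example, moving a state feature onto the skip edges changes the asymptotic behavior of the model.

**Corollary 1.** *Under the assumptions of Theorem 2, add the state feature $\mathbf 1\{y_t=1\}$ with weight $\beta$. On each skip edge $(s,t)$, add the feature $\mathbf 1\{y_t=1\}$ with weight $-\beta$. These terms cancel at every position of the infinite graph. Nevertheless, for every $n$, the mean of $Y_0$ in the new model on $\{-n,\dots,n\}$, averaged over $\boldsymbol X$, is at least $1/32$. In the original model it is zero.*

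*Proof.* On an interval, the added terms cancel except at first occurrences. The new model is thus the agreement model with one extra vertex, joined to all first occurrences and conditioned to have label $1$. By symmetry and (F2), the conditional mean of $Y_0$ is at least the probability that $0$ is joined to this vertex. By Lemma 5 and stationarity, $0$ is joined within the interval to a first occurrence with probability at least $1/16$. The extra edge at the leftmost such occurrence is independently open with probability at least $1/2$. $\square$

## 5 MAXIMUM LIKELIHOOD ESTIMATES

Suppose the labels follow a limit of the models $P^J_{\boldsymbol\lambda_0}$ along some sequence $J\uparrow\mathbb Z$. With $I=\{1,\dots,n\}$, let $\hat{\boldsymbol\lambda}_n$ maximize

$$\mathcal L_n(\boldsymbol\lambda)=\frac1n\log P^I_{\boldsymbol\lambda}(\boldsymbol Y_I\mid\boldsymbol X)$$

over a set $\boldsymbol\Theta$ containing $\boldsymbol\lambda_0$. For L-CRFs, Sinn and Poupart (2011) derive consistency from $\nabla\mathcal L_n(\boldsymbol\lambda_0)\to0$. This step fails in the setting of Theorem 2: if we include the state feature $y_t$ with true weight zero, its component of the gradient converges to $M$.

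Consistency itself does not require joint ergodicity, as Comets (1992) showed for Markov random fields on the lattice. We give a short proof for skip chains under the following assumption.

**(A3)** $\boldsymbol\Theta$ is compact and convex. There is a $c>0$ such that, almost surely for all large $n$, all eigenvalues of $\nabla^2\mathcal L_n$ are at most $-c$ on $\boldsymbol\Theta$.

The Hessian is $-1/n$ times the covariance matrix of $\boldsymbol f_I$ under $P^I_{\boldsymbol\lambda}$, so (A3) does not involve the observed labels. It holds for the agreement model on any compact interval of weights. To see this, choose at least $n/5$ pairwise non-adjacent positions and condition on all other labels. The chosen labels become independent. Each contributes a variance bounded away from zero when its neighbors all have label $1$, an event whose probability is bounded away from zero.

**Proposition 1.** *Suppose that (A1)–(A3) hold. Then, almost surely,*

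$$\|\hat{\boldsymbol\lambda}_n-\boldsymbol\lambda_0\|^2=O\Big(\frac{D_n+\log n}n\Big),$$

*and hence $\hat{\boldsymbol\lambda}_n\to\boldsymbol\lambda_0$.*

*Proof.* Condition on $\boldsymbol X$, and let $\eta$ correspond to $\boldsymbol\lambda_0$. Every boundary version is bounded by $\eta^{-2D_n-2}P^I_{\boldsymbol\lambda_0}$, and hence so is the true law of $\boldsymbol Y_I$. For large $n$ and $\boldsymbol\lambda\in\boldsymbol\Theta$, (A3) gives

$$E^I_{\boldsymbol\lambda_0}\,e^{n(\mathcal L_n(\boldsymbol\lambda)-\mathcal L_n(\boldsymbol\lambda_0))/2}=\frac{Z^I_{(\boldsymbol\lambda+\boldsymbol\lambda_0)/2}}{(Z^I_{\boldsymbol\lambda}Z^I_{\boldsymbol\lambda_0})^{1/2}}\le e^{-cn\|\boldsymbol\lambda-\boldsymbol\lambda_0\|^2/8}.$$

Take a $1/n$-net of $\boldsymbol\Theta$ with $O(n^d)$ points. By Markov's inequality and the Borel–Cantelli lemma, eventually every point of the net satisfies

$$\frac n2\big(\mathcal L_n(\boldsymbol\lambda)-\mathcal L_n(\boldsymbol\lambda_0)\big)\le-\frac{cn}8\|\boldsymbol\lambda-\boldsymbol\lambda_0\|^2+(2D_n+2)\log\frac1\eta+(d+2)\log n .$$

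By (A1), the functions $\mathcal L_n$ have a common Lipschitz constant. So at the net point nearest to $\hat{\boldsymbol\lambda}_n$, the left side is bounded below by a constant. Rearranging gives the claim. $\square$

Some dependence on $D_n$ is unavoidable for this estimator. Take labels $\pm1$, a single weight in $\boldsymbol\Theta=[0,2]$ with $\lambda_0=1$, and $f^{\rm state}=f^{\rm skip}=y_t$, $f^{\rm trans}=0$. In the infinite model the labels are independent with mean $\tanh2$. The finite model assigns mean $\tanh1$ to the $D_n$ first occurrences. Hence

$$\mathcal L_n'(1)=(\tanh2-\tanh1)\,D_n/n+O_P(n^{-1/2}).$$

Here (A3) holds and $|\mathcal L_n''|\le4$. For ergodic observations, $\hat\lambda_n$ is therefore eventually interior, and

$$|\hat\lambda_n-1|\ge\frac{D_n}{20n}-O_P(n^{-1/2}).$$

For independent words with $p_w\propto w^{-s}$, we have $ED_n=\sum_w(1-(1-p_w)^n)\asymp n^{1/s}$ and $\operatorname{Var}D_n\le ED_n$. So in this example the MLE is not $\sqrt n$-consistent when $1<s<2$.

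## 6 CONCLUSIONS

We have characterized the word distributions for which existence of the infinite model and joint ergodicity extend from bounded-feature L-CRFs to all bounded-feature models that link successive occurrences of a word. The condition is $\liminf_kR_k^{1/k}=0$. It fails under Zipf's law on an infinite vocabulary. There, bounded degree, bounded features and independent observations do not prevent the label frequencies of a long text from having a random limit.

Two questions remain open. In our counterexample to ergodicity the finite models do converge, and we have not determined whether convergence itself can fail whenever $\rho_*>0$. Also, our bounds on the boundary error of the MLE leave a gap between $D_n/n$ and its square root.
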